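# The Collision Gap of Hinge Transport with Applications to Subgraph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an asymmetric locality-sensitive hash can separate relevant from irrelevant items in graph retrieval, when relevance is exact and the guarantee must hold for every input. For binary $n\times D$ embedding matrices with $\log^3 n\le D\le n^3$, call a pair relevant if its hinge transport distance is zero. The best gap between the two collision probabilities is $2^{-nD^{1/3}}$, up to a factor $D^{o(1)}\,\mathrm{polylog}\,n$ in the exponent. For subgraph containment among all $n$-node graphs, the best gap is $2^{-n^{4/3\pm o(1)}}$. The least dimension in which inner products rank all these graphs correctly is $2^{n^{4/3\pm o(1)}}$. The impossibility results hold for arbitrary encoders. The matching constructions need not be efficiently computable.

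## 1 Introduction

Indyk and Motwani (1998) introduced locality-sensitive hashing (LSH), which retrieves items by making relevant pairs collide more often than irrelevant ones. Neural graph retrieval scores a pair by aligning two sets of embeddings, and an asymmetric hinge cost models subgraph containment (Roy et al., 2022). Nair et al. (2026) recently connected the two ideas. Their method, GraphHash, sorts each embedding coordinate, computes Fourier features, and hashes these with random hyperplanes. Their Theorem 18 gives a positive collision gap between sufficiently separated values of the learned similarity, while their experiments measure retrieval against exact labels. This raises the question of how large a gap any encoder and hash could guarantee on exact relevance.

**Our contributions** We answer this question up to lower-order factors in the exponent.

—*Characterization of the gap for hinge transport:* Consider binary $n\times D$ embeddings with $\log^3n\le D\le n^3$. If the node alignment is known, sampling one entry separates zero hinge distance from positive hinge distance with gap $1/(2nD)$. If the distance is minimized over alignments, the best gap has exponent about $nD^{1/3}$ (Theorem 6). For $D$ polynomial in $n$, this far exceeds the $O(n\log n)$ bits that describe an alignment.

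—*Applications to graph retrieval:* For subgraph containment on all $n$-node graphs, both the inverse of the best gap and the least ranking dimension are $2^{n^{4/3\pm o(1)}}$ (Theorem 9). This bounds the margin of sorted embeddings with bounded entries, at any width. The lower bounds also hold for graph edit distance at a suitable threshold (Corollary 10).

We know of no earlier bounds stated for these relations. For subgraph containment, standard tools place the exponent of the gap between $\Omega(n)$ and $\tilde O(n^{3/2})$, and we improve both ends. The upper bound on the dimension alone essentially follows from Klivans and Servedio (2004). Appendix B credits the techniques we build on.

## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $[\![\cdot]\!]$ for an indicator. The symbol $\log$ has base two. Vectors are compared entrywise, and binary vectors are identified with their supports. A function $\psi$ on a Boolean cube is *orthogonal to degree $K$* if $\sum_z\psi(z)P(z)=0$ for every polynomial $P$ of degree at most $K$. Equivalently, its Fourier coefficients $\hat\psi(T)$ vanish for $|T|\le K$.

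**Relevance** The hinge transport distance between query and corpus matrices is

$$\Delta(X^{(q)},X^{(c)})=\min_{\pi\in S_n}\sum_{u\in[n]}\sum_{d\in[D]}\big[X^{(q)}[u,d]-X^{(c)}[\pi(u),d]\big]_+ .$$

We study two relevance relations.

- In $\mathrm{TR}_{n,D}$, the items are all matrices in $\{0,1\}^{n\times D}$, and a pair is relevant if $\Delta=0$.
- In $\mathrm{SM}_n$, the items are all simple $n$-node graphs. A pair is relevant if $G_q$ is isomorphic to a subgraph of $G_c$, not necessarily induced.

**Definition 1.** *The* gap *of a relation is the supremum of $p-p'$ over random pairs of maps $(f,h)$ such that $\Pr[f(q)=h(c)]\ge p$ for all relevant pairs and $\Pr[f(q)=h(c)]\le p'$ for all irrelevant pairs. Its* dimension, *written* $\dim$, *is the least length of real query and corpus vectors whose inner products place, for each query, every relevant item strictly above every irrelevant item.*

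The hashes here are the asymmetric LSH of Nair et al. (2026, Definition 8), with relevance as the similarity. We say that a score *ranks with margin $\gamma$* if, for each query, every relevant item scores at least $\gamma$ more than every irrelevant item.

**Feature scores** A *feature score* has the form $\mathbb E[\alpha(q)\beta(c)]$, where $(\alpha,\beta)$ is a random pair of functions into $[-1,1]$. For a cost $\rho$, the *sorted distance* is

$$\Delta_{\rm sort}=\frac1{nD}\sum_{d,u}\rho\Big(\mathrm{SORT}(X^{(q)}[:,d])[u]-\mathrm{SORT}(X^{(c)}[:,d])[u]\Big).$$

The following routine facts connect these notions (proof in Appendix C.1).

**Lemma 2.**

1. *Every collision probability is a feature score.*
2. *Suppose embeddings have entries in $[0,1]$, and $\rho$ is convex and 1-Lipschitz. Then $\Delta_{\rm sort}$ is a constant minus six times a feature score.*
3. *If a feature score ranks a relation on $n$-node graphs with margin $\gamma$, the relation has dimension $O(n^2/\gamma^2)$.*

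**Overview of our analysis** **(1)** We represent relevance by the sign of a low-degree polynomial with controlled values, which gives a hash. **(2)** We construct relevant and irrelevant inputs that low-degree polynomials cannot distinguish, which limits every hash. **(3)** We realize such inputs as graphs and strengthen the argument to bound the dimension.

## 3 The collision gap of hinge transport

### 3.1 Setting

**(1) Arbitrary hashes** The two maps may differ, may be trained, and may use unlimited computation.

**(2) Exact relevance** The hash must separate $\Delta=0$ from $\Delta\ge1$ on all binary matrices.

### 3.2 Why the exponent is one third: a high level explanation

**Building a hash** Each alignment forbids ones in certain entries of the query. A short list of the query's ones rules out many alignments. With about $nD/B$ listed ones, each remaining alignment needs to be checked on only about $nB$ entries. These checks take degree about $n\sqrt B$. The two costs balance at $B=D^{2/3}$.

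**Limiting every hash** Give each query node about $g$ possible partners, and decide each partnership by a test on about $g^2$ bits. By an argument of Minsky and Papert (1969), detecting whether the node has a partner takes degree about $g$. A parity condition over the nodes raises this to $ng$.

Two obstacles remain. The $ng$ independent tests must fit into about $g^3$ coordinates, and nodes must not compete for a partner. Induced matchings remove the first obstacle, and a squared Vandermonde factor removes the second.

### 3.3 Formal characterization of the gap

**Polynomials with controlled values** The first step holds for any union of disjointness conditions (proof in Appendix C.2).

**Proposition 3.** *Let $N\ge2$ and $1\le L\le N$ be integers. There is an integer $K=O(N^{1/3}L^{2/3}\sqrt{\log N})$ with the following property. Let $\mathcal W$ be any family of at most $2^L$ subsets of $[N]$. Set $F(a)=1$ if some $W\in\mathcal W$ is disjoint from $a$, and $F(a)=-1$ otherwise. Then some polynomial $P$ of degree at most $K$ satisfies*

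$$\tfrac12\le F(a)P(a)\le N^K\qquad\text{for all }a\in\{0,1\}^N .$$

**Packing independent tests** Fix a large integer $g$. By Behrend (1946), there is a set $S\subseteq[g]$ with no nontrivial three-term arithmetic progression and with size $s=g/\kappa$, where $1\le\kappa\le2^{O(\sqrt{\log g})}$. We use it to build the following structure.

- A *block* has *rows* $u\in[g]$ and *ports* $v\in[2g]$. There is a *link* $uv$ whenever $v-u\in S$. Its *color* is $2u-v$, which takes at most $2g$ values.
- The rows of a block are divided into at most $3\kappa$ *teams*, each of size at most $\lceil s/2\rceil$.
- A *seat* is a pair of a team and a port from one block. The seats *of a row* pair its team with the ports linked to it.

Take $m$ disjoint blocks that share the same colors. There are $\nu=mg$ rows and at most $6\kappa\nu$ seats.

A *pattern* $z$ assigns a string $z_e\in\{0,1\}^w$ to each link $e$, where $w=64g^2$. The link is *open* if $z_e=0$. We split each bit between the two sides, using an integer $\ell\geq 2$. The query holds $\xi_{e,i}\in\{0,1\}^\ell$, the corpus item holds $\zeta_{e,i}=(j,\beta)\in[\ell]\times\{0,1\}$, and

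$$z_e[i]=\xi_{e,i}[j]\oplus\beta .\tag{1}$$

**Lemma 4** (Packing). *There are vectors $x(u)$ for the rows, depending only on $\xi$, and $y(v)$ for the ports, depending only on $\zeta$, all in $\{0,1\}^{4gw\ell}$, such that a link $uv$ is open exactly when $x(u)\le y(v)$. Their Hamming weights do not depend on $\xi$ or $\zeta$.*

**Hiding which rows can be seated** Fix a pattern $z^*$. A row is *rich* if each of its links has at least $w/4$ ones in $z^*$, and *poor* otherwise. Let $R$ be the set of rich rows. A pattern *realizes* $b\in\{0,1\}^R$ if the rows with $b_u=0$ have no open link, while the rows with $b_u=1$ can take distinct seats through open links.

**Lemma 5** (Hiding). *For every $z^*$ there are nonzero nonnegative measures $\mu_b$ on patterns, one for each $b\in\{0,1\}^R$, with these properties.*

1. *Every pattern in the support of $\mu_b$ realizes $b$.*
2. *Their combined mass is at most 1, and $\mu_0(z^*)\ge\eta:=(22\kappa)^{-3s\nu}$.*
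3. *If $\Psi$ is orthogonal to degree $J$, then $\sum_b\Psi(b)\mu_b$ is orthogonal to degree $sJ/2$.*

Both lemmas are proved in Appendix C.3. The second property will be needed only in Section 4.

**Key result on hinge transport** Combining the three statements gives our first theorem (proof in Appendix C.4).

**Theorem 6.** *For all sufficiently large $n$ and all $D$ with $\log^3n\le D\le n^3$,*

$$nD^{1/3}\,2^{-O(\sqrt{\log D})}\ \le\ \log\frac1{\mathrm{gap}(\mathrm{TR}_{n,D})}\ \le\ O\big(nD^{1/3}\log^3n\big).$$

## 4 Applications to graph retrieval

A better encoder might avoid the matrices behind Theorem 6. We therefore turn to the graphs themselves. The proofs are in Appendix C.5.

### 4.1 Subgraph matching

**Restricting alignments** Suppose each node $u$ of a graph $H$ has a list $\mathcal L(u)\subseteq V(G)$. A *list embedding* is an injective edge-preserving map from $H$ to $G$ that respects the lists. Unlabeled graphs can enforce such lists.

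**Lemma 7.** *Fix node sets with $|V(H)|\le|V(G)|=n_0$, where $n_0\ge6$, and fix the lists. For every $n\ge3n_0+2$ there are $n$-node graphs $H'$ and $G'$, obtained by adding fixed nodes and edges to $H$ and $G$, such that $(H',G')$ is relevant exactly when $H$ has a list embedding in $G$.*

**From the gap to the dimension** Inner products may rank correctly with a tiny margin, so a bound on the gap does not bound the dimension. For that purpose, the hard inputs must give enough weight to almost every pattern. We arrange this by replacing the parity condition with a code.

**Lemma 8.** *There is a constant $c_0>0$ such that, for all large $\nu$ and $J=\lfloor c_0\nu\rfloor$, some linear code $\mathcal C\subseteq\mathbb F_2^\nu$ and some coset $\mathcal Y$ of it satisfy the following.*

1. *Uniform words of $\mathcal C$, and of $\mathcal Y$, are uniform on any $2J$ coordinates.*
2. *$|b\setminus b'|>J$ for all $b\in\mathcal Y$ and $b'\in\mathcal C$.*
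3. *$\mathcal Y$ is the set of outputs of a circuit of size $O(\nu\log\nu)$ and fan-in at most two.*

**Theorem 9.** *For all sufficiently large $n$, both $\log(1/\mathrm{gap}(\mathrm{SM}_n))$ and $\log\dim(\mathrm{SM}_n)$ lie between*

$$n^{4/3}\,2^{-O(\sqrt{\log n})}\qquad\text{and}\qquad O\big(n^{4/3}\log^3n\big).$$

### 4.2 Sorted embeddings and edit distance

Theorem 9 applies directly to the hash codes and Fourier vectors of GraphHash. It also limits the sorting stage, and extends to graph edit distance (GED).

**Corollary 10.**

1. *Encode query and corpus graphs by arbitrary maps into $[0,1]^{n\times D}$, for any $D$, and let $\rho$ be convex and 1-Lipschitz. If $-\Delta_{\rm sort}$ ranks $\mathrm{SM}_n$ with margin $\gamma$, then $\gamma\le2^{-n^{4/3-o(1)}}$.*
2. *For any positive edge deletion and insertion costs and all large $n$, there is a threshold $\tau$ such that both lower bounds of Theorem 9 hold for the relation $\mathrm{GED}\le\tau$ on $n$-node graphs.*

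## 5 Conclusions

For exact relevance in the worst case, the best collision gap has exponent about $nD^{1/3}$ for binary hinge transport, in the range of Theorem 6, and $n^{4/3\pm o(1)}$ for subgraph containment. No change of encoder, Fourier map or hash can improve these powers. It remains open whether the loss caused by Behrend's construction is necessary, and whether GED has a larger exponent.

# Appendix

## A Limitations

**(1)** The bounds are asymptotic and worst-case. They do not predict accuracy on small molecular graphs. **(2)** Some hard irrelevant pairs are close to being relevant. We make no claim about hashes that need only reject distant pairs. **(3)** Our hash examines all alignments of a corpus item. It shows that the lower bounds are nearly tight and is not a practical index. **(4)** For GED we prove lower bounds only.

## B Related work

**Limits of hashing** Neyshabur and Srebro (2015) used matrix factorization norms to rule out asymmetric LSH, and Lemma 2(1) is the observation behind that approach. Ahle et al. (2016) bound the gap for inner product search. For the Earth Mover's Distance, Andoni et al. (2008) and Jayaram et al. (2024) bound the approximation factor of small sketches and of hashes with constant collision probabilities.

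**Dimension of retrieval embeddings** Weller et al. (2025) relate ranking dimension to sign-rank, and Gokhale et al. (2026) apply this to reachability. Agarwal et al. (2026) separate single vectors from Chamfer scores using the Minsky–Papert pattern matrix. Jayaram et al. (2026) bound the dimension needed to approximate Chamfer scores. Sarangi et al. (2025) study order embeddings for multiset containment.

**Polynomial threshold functions** Klivans and Servedio (2004) obtained the cube-root degree bound for DNF formulas by shortening terms and approximating the short terms. Proposition 3 follows that plan. Their construction passes through a decision list and gives no comparable bound on values, which is what a hash needs. We replace the list by a tree in the spirit of the container method (Kleitman and Winston, 1982), combined with truncated inclusion–exclusion.

**Lower bound techniques** The closest lower bound is the $2^{\Omega(N^{1/3})}$ sign-rank bound of Razborov and Sherstov (2010) for an $N$-bit function. With $n^2$ input bits, its exponent is only $n^{2/3}$. Encoding inner product modulo two and applying Forster (2002) gives exponent $\Omega(n)$.

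We take the quadratic substitution from Minsky and Papert (1969), and the idea of summing witnesses through different target inputs from Razborov and Sherstov. The splitting (1) and the composition of witnesses follow Sherstov (2011, 2013). The blocks are the graphs of Ruzsa and Szemerédi (1978). Sharing resources along induced matchings goes back to Birk et al. (1993).

## C Proofs and other technical details

### C.1 Cited results and proof of Lemma 2

We write $\|M\|$ for the spectral norm. The sign-rank of $M$ is the least rank of a matrix that has the same strict sign as $M$ wherever $M$ is nonzero.

**Fact A** (Buhrman et al., 1999). For $0<\epsilon\le1/3$, a conjunction of $r$ literals is approximated within $\epsilon$ on the Boolean cube by a polynomial of degree $O(\sqrt{r\log(1/\epsilon)})$.

**Fact B** (Sherstov, 2011). Suppose $\psi$ is orthogonal to degree $K$ and $\mathbb E_z|\psi(z)|\le1$ for uniform $z$. Let $M[\xi,\zeta]=\psi(z)$, with $z$ given by (1), and let $M$ have $Q$ entries. Then $\|M\|\le\sqrt Q\,\ell^{-K/2}$.

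**Fact C** (Razborov and Sherstov, 2010). Let $M$ have $Q$ entries, of which at most a fraction $\theta$ have absolute value below $\eta>0$. Then its sign-rank is at least $\big(\|M\|/(\eta\sqrt Q)+\theta\big)^{-1}$.

We also use that $z$ is uniform when $\xi$ and $\zeta$ are uniform.

**Proof of Lemma 2.** (1) Give the buckets independent uniform signs, and let $\alpha(q)$ and $\beta(c)$ be the signs of the two buckets.

(2) On $[-1,1]$, convexity gives $\rho(r)=\text{const}+\sigma r+\int[r-t]_+\,\mu(dt)$. Here $|\sigma|\le1$, and $\mu$ is a measure on $(-1,1)$ of mass at most 2. For $x,y\in[0,1]$,

$$[x-y-t]_+=\int_{-1}^1[\![r<x]\!]\,[\![r\ge y+t]\!]\,dr .$$

So, up to a constant, $\rho(x-y)$ is a mixture of products of $[-1,1]$-valued functions of $x$ and of $y$, with total weight at most $2+4=6$. Sorting acts on each side separately. Averaging over $u$ and $d$, and negating $\alpha$, proves the claim.

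(3) Sample $O(n^2/\gamma^2)$ independent pairs $(\alpha,\beta)$. By Hoeffding's inequality, with positive probability their average is within $\gamma/3$ of the score on all of the at most $2^{n^2}$ pairs of graphs. ∎

### C.2 Proof of Proposition 3

Put $B=\lceil(N/L)^{2/3}\rceil$.

*Step 1: a tree that shortens the sets.* The tree depends only on $\mathcal W$. Each node is a sequence $O$ of distinct elements of $[N]$ and carries two sets $E_O^-\subseteq E_O$. The root is the empty sequence, with $E^-_O=\emptyset$.

Let $\mathcal W_O$ consist of the members of $\mathcal W$ that avoid $O$. Give $W\in\mathcal W_O$ the weight $\omega(W)=2^{|W\cap E_O^-|/B}$. Let $\mathrm{pop}(i)$ be the total weight of the members of $\mathcal W_O$ containing $i$.

Let $I$ consist of the $B$ elements outside $E_O^-$ with the least $\mathrm{pop}$, or of all of them if fewer remain. Set $E_O=E_O^-\cup I$. For each $i\notin E_O$, create a child $Oi$ with $E^-_{Oi}=E_O\cup\{i\}$. The depth is at most $N/B$, and $E_O$ grows by at most $B+1$ elements per level.

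Let $\Phi(O)$ be the total weight at $O$. Since $2^x\le1+x$ on $[0,1]$,

$$\Phi(Oi)\le\sum_{W\in\mathcal W_O,\ i\notin W}\omega(W)\Big(1+\frac{|W\cap I|}B\Big)\le\Phi(O)-\mathrm{pop}(i)+\frac1B\sum_{j\in I}\mathrm{pop}(j)\le\Phi(O).$$

Hence $\Phi\le2^L$ at every node, which implies

$$|W\cap E_O|\le B(L+1)\qquad\text{for all }W\in\mathcal W_O.\tag{2}$$

*Step 2: evaluating at a leaf.* Fix $a$. Call $O$ *active* if all its elements lie in $a$. The active nodes form a rooted subtree. Its leaves are the active nodes at which $\mathrm{leaf}(O):=[\![a\subseteq E_O]\!]$ equals 1. Define

$$p_O(a)=2\sum_{W\in\mathcal W_O}[\![a\cap W\cap E_O=\emptyset]\!]-1 .$$

At such a leaf, the sum counts exactly the members of $\mathcal W$ disjoint from $a$. So $F(a)p_O(a)\ge1$ there.

*Step 3: recognizing leaves by short conjunctions.* For a proper descendant $O'$ of $O$, define $C(O,O')\in\{0,1\}$ as follows. It equals 1 if, at every step $O''\to O''i$ of the path from $O$ to $O'$, the element $i$ is the least element of $(a\cap E_{O'})\setminus E_{O''}$. This is a conjunction of literals on $E_{O'}\setminus E_O$, possibly identically zero.

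From an active non-leaf, repeatedly taking the least element of $a\setminus E_{O''}$ reaches exactly one leaf. Thus every active $O$ satisfies

$$\mathrm{leaf}(O)=1-\sum_{O'}C(O,O')\,\mathrm{leaf}(O').$$

Substituting this identity into itself gives

$$\mathrm{leaf}(O)=\sum_{t\ge0}(-1)^t\sum_{O=O_0,O_1,\dots,O_t}\ \prod_{j=1}^tC(O_{j-1},O_j),\tag{3}$$

where each $O_j$ is a proper descendant of $O_{j-1}$.

For any node $O$, let $r_O(a)$ be the right side of (3) restricted to $|O_t|\le|O|+L$. It has at most $\sum_{j\le L}(2N)^j\le(3N)^L$ terms, each a conjunction on at most $(B+1)L$ variables. If $O$ is active, every nonzero term ends at an active node. Therefore $r_O=\mathrm{leaf}(O)$ whenever $O$ has height at most $L$ in the active subtree.

By (2), $r_Op_O$ is a signed sum of at most $3(6N)^L$ conjunctions, each on at most $4BL$ variables. Fact A gives a polynomial $q_O$ of degree $O(L\sqrt{B\log N})$ that is within $1/8$ of $r_Op_O$ on the whole cube.

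*Step 4: combining the nodes.* Put $\lambda=24N$ and

$$P(a)=\sum_O\lambda^{|O|}\,q_O(a)\prod_{i\in O}a_i .$$

Only active nodes contribute. Let $\Lambda\ge1$ be the sum of $\lambda^{|O|}$ over the leaves of the active subtree. Charge each active node to a deepest leaf below it. A leaf has at most one ancestor at each distance. Hence the sum of $\lambda^{|O|}$ over active nodes of height at least $h$ is at most $2\lambda^{-h}\Lambda$.

Replacing every $q_O$ by $r_Op_O$ therefore changes $P(a)$ by at most $\Lambda/4$. After this replacement, the leaves contribute at least $\Lambda$ to $F(a)P(a)$. Nodes of heights $1,\dots,L$ contribute zero. The remaining nodes contribute at most $3(6N)^L\cdot2\lambda^{-L-1}\Lambda\le\Lambda/4$ in absolute value. So $F(a)P(a)\ge\Lambda/2\geq 1/2$.

Finally, $\deg P\le N/B+O(L\sqrt{B\log N})$ and $|P|\le N^{O(N/B+L)}$. Our choice of $B$ gives the stated $K$. ∎

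### C.3 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Index the coordinates by $(\text{color},i,j,\beta)$ with $i\in[w]$, $j\in[\ell]$ and $\beta\in\{0,1\}$. Links at the same row have distinct colors, and so do links at the same port.

- For each link $e$ at $u$, set $x(u)[\mathrm{color}(e),i,j,\beta]=\xi_{e,i}[j]\oplus\beta$. All other entries of $x(u)$ are 0.
- For each link $e$ at $v$ and each $i$, set $y(v)[\mathrm{color}(e),i,\zeta_{e,i}]=0$. All other entries of $y(v)$ are 1.

The Hamming weights are fixed. Now let $uv$ be a link. The inequality $x(u)\le y(v)$ can fail only in a color $c$ that occurs at both $u$ and $v$. In that case $u=c+\sigma_1$ and $v=c+2\sigma_2$ with $\sigma_1,\sigma_2\in S$, so $\sigma_1+(v-u)=2\sigma_2$. Since $v-u\in S$ and $S$ has no nontrivial progression, $\sigma_1=v-u$. Thus $c$ is the color of $uv$ itself. Within this color, the failures are exactly the ones of $z_{uv}$. ∎

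**Proof of Lemma 5.** *One row.* For a rich row $u$, identified with its index in its block, define a set $T_u$ of $2s$ integers.

- The $s$ *open values* are the numbers $2v$ with $v\in u+S$.
- The $s$ *closed values* are $t_u^*=2u+4g$ and the numbers $2v+1$ for all but the largest $v\in u+S$.

Open and closed values alternate in increasing order, and all lie in $[0,6g]$. Let $b_u(t)$ indicate that $t$ is open. Let $\omega_u$ be the probability distribution on $T_u$ proportional to $\prod_{t'\ne t}|t-t'|^{-1}$. The divided difference identity gives

$$\sum_{t\in T_u}(-1)^{b_u(t)}\omega_u(t)\,t^j=0\qquad(0\le j\le2s-2).\tag{4}$$

Before normalization, $t_u^*$ has weight at least $(4g)^{-(2s-1)}$. The value with $i$ smaller values has weight at most $1/(i!\,(2s-1-i)!)$, so the weights sum to at most $2^{2s-1}/(2s-1)!$. Hence

$$\omega_u(t_u^*)\ge\frac{(2s-1)!}{(8g)^{2s-1}}\ge(22\kappa)^{-2s}.\tag{5}$$

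*Patterns.* For each link $uv$ at a rich row, divide the ones of $z^*_{uv}$ into $(t_u^*-2v)^2$ nonempty bundles. This is possible because $2g\le t_u^*-2v\le4g$ and there are at least $16g^2$ ones.

Given $t\in\prod_{u\in R}T_u$, define a distribution $\mathcal D_t$ on patterns. Independently for each such link, keep a uniformly random set of exactly $(t_u-2v)^2$ bundles and set the other bits to zero. There are enough bundles, since $|t_u-2v|\le2g$ unless $t_u=t_u^*$. Links at poor rows keep their strings from $z^*$.

A link $uv$ at a rich row is then open exactly when $t_u=2v$. Also, $\mathcal D_{t^*}$ is concentrated on $z^*$.

*Avoiding competition.* Define

$$V(t)=\prod_{\{u,u'\}}\Big(\frac{t_u-t_{u'}}{6g}\Big)^2\in[0,1],\qquad\mu_b=\sum_{t:\ b(t)=b}V(t)\prod_{u\in R}\omega_u(t_u)\;\mathcal D_t ,$$

where the first product runs over pairs of rich rows in the same team. If $V(t)\ne0$, teammates have distinct values and so take distinct seats. This proves property 1. Each row has $s$ values of either kind and fewer than $s$ teammates, so a greedy choice shows that $\mu_b\ne0$.

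*Mass.* The combined mass is at most 1. Split each squared factor of $V(t^*)$ evenly between its two rows. The $i$-th nearest rich teammate $u'$ of $u$ has $|t_u^*-t^*_{u'}|=2|u-u'|\ge i$. So a row with $j<s$ rich teammates receives at least

$$j!/(6g)^j\ \ge\ s!/(6g)^s\ \ge\ (22\kappa)^{-s}.$$

Together with (5), this proves property 2.

*Orthogonality.* The probability of keeping $j$ specified bundles of a link $uv$ is a polynomial of degree $j$ in $(t_u-2v)^2$. So a monomial of degree at most $sJ/2$ in $z$ has, under $\mathcal D_t$, an expectation that is a polynomial of degree at most $sJ$ in $t$.

Expand $\Psi$ in its Fourier series. It suffices to show that

$$\sum_t\ \prod_{u\in T}(-1)^{b_u(t_u)}\ V(t)\prod_{u\in R}\omega_u(t_u)\,t_u^{j_u}=0$$

whenever $T\subseteq R$, $|T|>J$ and $\sum_uj_u\le sJ$. Some $u\in T$ has $j_u\le s-1$. The degree of $V$ in $t_u$ is at most $2(\lceil s/2\rceil-1)\le s-1$. Summing over $t_u$ first gives zero by (4). This proves property 3. ∎

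### C.4 Proof of Theorem 6

*A hash with the claimed gap.* Let $a$ be the query matrix, so $N=nD$. For a corpus matrix, let $\mathcal W$ consist of the sets $W_\pi=\{(u,d):X^{(c)}[\pi(u),d]=0\}$. The pair is relevant exactly when $a$ avoids some $W_\pi$. Apply Proposition 3 with $L=\lceil\log n!\rceil$.

Choose $T$ uniformly among the $Z\le(N+1)^K$ subsets of $[N]$ of size at most $K$. Hash the query to $(-1)^{|a\cap T|}$. Hash the corpus matrix to a random sign with mean $\hat P(T)/N^K\in[-1,1]$. The collision probability is

$$\frac12+\frac{P(a)}{2ZN^K}.\tag{6}$$

The gap is at least $1/(2ZN^K)$, and $K\log N=O(nD^{1/3}\log^3n)$.

*Parameters of the hard inputs.* Take $\ell=4$ and $g=\lfloor D^{1/3}2^{-C\sqrt{\log D}}\rfloor$. Since $D\le n^3$, a large constant $C$ ensures $28\kappa g\le n$. Let $m$ be the largest multiple of 4 with $7\kappa gm\le n$. Then $\nu\ge n/(14\kappa)$. Put $k=\nu/4$.

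*A parity condition.* Form a ladder with nodes $(j,\alpha)$, for $0\le j\le k$ and $\alpha\in\{0,1\}$, and with all four edges between consecutive layers. Identify its $4k$ edges with the $\nu$ rows. Declare $(0,0)$ and $(k,0)$ unavailable. The *places* are the seats and the available ladder nodes, at most $7\kappa\nu\le n$ in total. A row is *allowed* its own seats and its available endpoints. Each place is allowed to at most $g$ rows.

Give the rows binary tags of length $D'=O(g^2\log n)$ such that no tag is contained in the union of $g$ or fewer others. Random tags of density $1/(g+1)$ work, since they fail with probability at most $n^{g+1}\exp(-D'/(e(g+1)))<1$.

Represent row $u$ by $x(u)$ followed by its tag. Represent a seat at port $v$ by $y(v)$, and a ladder node by the all-ones vector. Follow the vector of each place by the union of the tags of the rows allowed there. The length is $O(g^3+g^2\log n)\le D$, because $\log n\le D^{1/3}$. Padding with zeros gives an $n\times D$ query matrix from the rows and an $n\times D$ corpus matrix from the places.

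Tags are nonzero, so no row can be matched to padding at zero cost. By Lemma 4, $\Delta=0$ exactly when the rows can take distinct allowed places, using seats only through open links.

For $r\in\{0,1\}^k$, let $b^r$ be zero exactly on the edges from $(j-1,\alpha)$ to $(j,\alpha\oplus r_j)$. These edges form two disjoint paths, each with $k$ edges.

- If $r$ has even parity, one path contains both unavailable nodes. Its $k$ rows have only $k-1$ places. So every pattern realizing $b^r$ is irrelevant.
- If $r$ has odd parity, each path has one unavailable end, and its edges can be matched to its other nodes. So every pattern realizing $b^r$ is relevant.

*Bounding the gap.* Set $\Psi(b^r)=1$ for odd $r$ and $\Psi(b^r)=-1$ for even $r$, with $\Psi=0$ elsewhere. A monomial of degree below $k$, evaluated at $b^r$, ignores some $r_j$. Hence $\Psi$ is orthogonal to degree $k-1$.

Apply Lemma 5 with $z^*$ equal to all ones, so that every row is rich. The function $\psi=\sum_b\Psi(b)\mu_b$ is nonzero, is positive only on relevant patterns, and is negative only on irrelevant ones. It is orthogonal to degree $K'=s(k-1)/2$. Rescale it so that $\mathbb E|\psi|=1$, and form the matrix $M$ of Fact B.

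Let $A[\xi,\zeta]$ be the collision probability of any hash. Since $\mathbb E\psi=0$, the average of $M[\xi,\zeta]A[\xi,\zeta]$ is at least $(p-p')/2$. By Lemma 2(1), this average is at most $\|M\|/\sqrt Q\le2^{-K'}$. Therefore $p-p'\le2^{1-K'}$, where

$$K'=\Omega(ng/\kappa^2)\ge nD^{1/3}2^{-O(\sqrt{\log D})}.\qquad∎$$

### C.5 Proofs of the results in Section 4

**Proof of Lemma 7.** Pad $H$ to $n_0$ nodes with isolated nodes whose lists are $V(G)$. Add the following to both graphs.

- Add an *anchor* $a_u$ for each $u\in V(H)$. The anchors carry a fixed graph with no nontrivial automorphism, which exists because $n_0\ge6$. Join $a_u$ to $u$ in $H'$, and to all of $\mathcal L(u)$ in $G'$.
- Add $n-2n_0-1$ spare nodes, and an *apex* adjacent to every other node except the anchors.

A list embedding extends by the identity on the added nodes.

Conversely, an embedding of $H'$ in $G'$ is a bijection. The apex has degree $n-n_0-1>2n_0$, and all other degrees are at most $2n_0$, so the apex is fixed. Its neighbors map onto its neighbors, so anchors map onto anchors. This map is an automorphism of the anchor graph and hence fixes each anchor. Each $u\in V(H)$ then maps to a non-anchor neighbor of $a_u$, that is, into $\mathcal L(u)$. ∎

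**Proof of Lemma 8.** Put $k=\lfloor\nu/100\rfloor$ and $p=4\ln\nu/k$. Let $A\in\mathbb F_2^{\nu\times k}$ have independent Bernoulli($p$) entries, and let $o\in\mathbb F_2^\nu$ be uniform. Take $\mathcal C=\{Ar:r\in\mathbb F_2^k\}$ and $\mathcal Y=\mathcal C+o$.

Any $j$ given rows of $A$ sum to zero with probability $\big((1+(1-2p)^j)/2\big)^k$. This is at most $e^{-pjk/2}=\nu^{-2j}$ when $2pj\le1$, and at most $0.69^k$ otherwise. Choose $c_0\le1/8$ so small that there are at most $1.4^k$ sets of at most $2J$ rows. A union bound shows that, with probability $1-o(1)$, every $2J$ rows are linearly independent. This gives property 1.

For fixed $r,r'$, the events that $(Ar+o)_u=1$ and $(Ar')_u=0$ are independent across $u$, and each has probability at least $1/4$. More than $\nu/8$ of them occur, except with probability at most $e^{-\nu/32}$. Since $4^ke^{-\nu/32}=o(1)$, property 2 holds with probability $1-o(1)$.

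With probability at least $1/2$, the matrix $A$ has at most $8\nu\ln\nu$ ones. This gives property 3. ∎

**Proof of Theorem 9.** *Upper bounds.* Label each graph canonically. Let $a$ be the edge set of $G_q$, and let $W_\pi$ be the set of node pairs that $\pi$ sends to non-edges of $G_c$. The hash (6), with $N=\binom n2$ and $L=\lceil\log n!\rceil$, has gap at least $2^{-O(n^{4/3}\log^3n)}$.

Lemma 2 gives $\dim\le O(n^2/\mathrm{gap}^2)$. This proves the upper bound on the dimension. It also shows that the lower bound needs to be proved only for the dimension.

*Parameters.* Take $m=g^2$ blocks, so that $\nu=g^3$. Take $J$, $\mathcal C$ and $\mathcal Y$ from Lemma 8, with coordinates indexed by the rows. Put

$$K=sJ/2,\qquad\ell=\big\lceil4(22\kappa)^{12\nu/J}\big\rceil\le2^{O(\sqrt{\log g})}.$$

Then $\ell^{-K/2}\le2^{-K}\eta$.

*The graphs.* We construct $H_\xi$ and $G_\zeta$ from the vectors of Lemma 4 and the circuit for $\mathcal Y$. Circuit inputs count as gates. The table gives the nodes of $H_\xi$ and their lists, and the nodes of $G_\zeta$ are those appearing in the lists.

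| Node of $H_\xi$ | Its list in $G_\zeta$ |
|---|---|
| a coordinate from Lemma 4 | one copy of that coordinate |
| a gate | one node for each valid assignment of values to the gate and its inputs |
| a row $u$ | the seats of $u$, and a private *idle* node |

In $H_\xi$, join each gate to its inputs. Join row $u$ to the coordinates in $x(u)$ and to the $u$-th output gate.

In $G_\zeta$, join an assignment of a gate to an assignment of one of its inputs when they agree on the value of that input. Join a seat at port $v$ to the coordinates in $y(v)$ and to all assignments. Join the idle node of $u$ to all coordinates, and to those assignments of the $u$-th output gate that have value 0.

In a list embedding, the gates describe a computation with some output $b\in\mathcal Y$. A row with $b_u=1$ cannot be idle, so by Lemma 4 it takes a seat through an open link. Rows with $b_u=0$ can always be idle. Hence:

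> $(\ast)$ A list embedding exists exactly when, for some $b\in\mathcal Y$, the rows in $b$ can take distinct seats through open links.

The graphs have $O(g^3(\ell+\kappa+\log g))$ nodes. Choose $g=\lfloor n^{1/3}2^{-C\sqrt{\log n}}\rfloor$ with $C$ large. Lemma 7 then turns them into $n$-node graphs whose relevance is given by $(\ast)$.

*A witness through each typical pattern.* Call $z^*$ *typical* if it has at most $J$ poor rows. Fix such a pattern. Let $\mathcal Y'$ and $\mathcal C'$ consist of the words of $\mathcal Y$ and $\mathcal C$ that vanish on the poor rows, viewed in $\{0,1\}^R$.

By Lemma 8, these sets are disjoint, have equal size, and are uniform on any $J$ coordinates. Thus $\Psi(b)=[\![b\in\mathcal Y']\!]-[\![b\in\mathcal C']\!]$ is orthogonal to degree $J$, and $\Psi(0)=-1$.

A pattern realizing a word of $\mathcal Y'$ is relevant, by $(\ast)$. In a pattern realizing $b'\in\mathcal C'$, at most $J$ rows outside $b'$ have an open link. Such a pattern is irrelevant, by $(\ast)$ and Lemma 8(2).

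Consequently $\psi_{z^*}=\sum_b\Psi(b)\mu_b$ is nonnegative on relevant patterns and nonpositive on irrelevant ones. By Lemma 5, it is orthogonal to degree $K$ and satisfies $\sum_z|\psi_{z^*}(z)|\le1$ and $|\psi_{z^*}(z^*)|\ge\eta$.

*Summing the witnesses.* Let $\psi$ be the sum of $\psi_{z^*}$ over all typical $z^*$. The signs agree, so nothing cancels. Hence $\mathbb E|\psi|\le1$, and $|\psi|\ge\eta$ on every typical pattern.

In a uniform pattern, rows are poor independently, each with probability at most $ge^{-8g^2}$ by Hoeffding's inequality. So the fraction of atypical patterns is at most $(\nu ge^{-8g^2})^J\le2^{-K}$.

By Facts B and C, the matrix $M[\xi,\zeta]=\psi(z)$ has sign-rank at least

$$\big(\ell^{-K/2}/\eta+2^{-K}\big)^{-1}\ge2^{K-1}.$$

Given inner products that rank correctly, subtract from each query's scores a threshold separating its relevant items from its irrelevant ones. This raises the rank by at most one and produces the signs of $M$. Therefore $\dim(\mathrm{SM}_n)\ge2^{K-1}-1$, where

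$$K=\Omega(g^4/\kappa)\ge n^{4/3}2^{-O(\sqrt{\log n})}.\qquad∎$$

**Proof of Corollary 10.** (1) By parts 2 and 3 of Lemma 2, $\dim(\mathrm{SM}_n)=O(n^2/\gamma^2)$. Apply Theorem 9.

(2) With deletion cost $e_\ominus$ and insertion cost $e_\oplus$, the cost of editing $G_q$ into $G_c$ is

$$\mathrm{GED}=(e_\ominus+e_\oplus)\min_\pi|\pi(E_q)\setminus E_c|+e_\oplus\big(|E_c|-|E_q|\big).$$

On the graphs constructed for Theorem 9, both $|E_q|$ and $|E_c|$ are constant, by Lemmas 4 and 7. With $\tau=e_\oplus(|E_c|-|E_q|)$, the relation $\mathrm{GED}\le\tau$ coincides with subgraph containment on these graphs. The dimension bound carries over, and Lemma 2 gives the bound on the gap. ∎
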